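\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,natbib}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\tr}{\mathbf{Tr}}
\newcommand{\diag}{\mathop{\mathrm{diag}}}
\newcommand{\ud}{\mathrm{d}}
\newcommand{\eps}{\varepsilon}
\newcommand{\epr}{\hfill$\blacksquare$\par\medskip}

\newtheorem{thm}{Theorem}
\newtheorem{cor}{Corollary}
\newtheorem{lem}{Lemma}

\begin{document}
\title{Sparsity Oracle Inequalities for Correlation Matrices:\\ the Golden Ratio in Spectral Norm}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

{\bf Introduction.} Large covariance matrices are seldom exactly sparse, so one would like an estimator to perform as well as the best sparse approximation of the truth. \citet{RT} ([RT] below) obtained such a guarantee in Frobenius norm. Given $n$ Gaussian observations with a $p\times p$ correlation matrix $\Sigma$, and provided $(\log p)/n$ is small, their soft thresholding estimator satisfies with high probability
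\begin{equation}\label{EQ:RT}
\|\tilde\Sigma-\Sigma\|_F\le \min_S\Big\{\|S-\Sigma\|_F+C\sqrt{\frac{|S|_0\log p}{n}}\Big\},
\end{equation}
where $|S|_0$ counts the non-zero off-diagonal entries of $S$. The inequality is sharp, meaning that the approximation error has coefficient one. We determine how much of it survives in the spectral norm $\|\cdot\|$, that is, for which $L$ some estimator satisfies
\begin{equation}\label{EQ:goal}
\|\hat\Sigma-\Sigma\|\le \min_S\Big\{L\,\|S-\Sigma\|+C\sqrt{\frac{|S|_0\log p}{n}}\Big\}.
\end{equation}
Throughout, the data are Gaussian, $\Sigma$ is a correlation matrix with a known bound on $\|\Sigma\|$, and $S$ ranges over symmetric matrices with unit diagonal. The restriction on $S$ does not change \eqref{EQ:RT}, but in \eqref{EQ:goal} it is part of the question.

Spectral norm rates for sparse covariance matrices are well understood \citep{BL,EK,CZ,CGR}, and \citet{Yuan} gives operator norm oracle inequalities for the inverse. In these works, departures from sparsity are measured through the sizes of the entries. In \eqref{EQ:goal} they are measured in the norm of the loss, and thresholding then fails for every $L$, as we shall see. The standard tool for non-Hilbert norms is the minimum distance method, which gives the factor $3$ \citep{Yat,DL,Gol}. For finite families of densities in total variation, \citet{BKM} showed that $3$ is optimal if the estimator must belong to the family, and that $2$ is optimal otherwise. For sparse matrices both constants turn out to be smaller.

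\begin{itemize}
\item[($a$)] {\it Optimal leading constants.} Inequality \eqref{EQ:goal} is achievable for every $L$ above the golden ratio $\varphi=(1+\sqrt5)/2$, with $C$ depending on $L$, and for no $L$ below it. If the estimator must itself be sparse, the optimal constant is $5/3$. Both lower bounds already hold against competitors $S$ with a single pair of non-zero off-diagonal entries.
\item[($b$)] {\it A jump in the remainder.} For $L<\varphi$, the remainder must be at least of order $\min(1,p^{1/4}/\sqrt n)$. For $\sqrt2\le L<\varphi$, bounded sparsity and $p\le n^2$, this order is attained up to a factor $(\log p)^{1/4}$.
\item[($c$)] {\it Uniqueness of the Frobenius norm.} Among unitarily invariant norms that do not depend on the dimension, only the multiples of the Frobenius norm admit a sharp inequality of the form \eqref{EQ:RT}. This gives a precise meaning to the view of [RT] that this norm is the natural one for the problem.
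\end{itemize}

We observe i.i.d.\ vectors $X_1,\dots,X_n\sim\cN_p(0,\Sigma)$, $p\ge2$, with joint law $P_\Sigma$. Let $\cC(M)$ be the set of positive definite matrices with unit diagonal and $\|\Sigma\|\le M$. Let $\cS_k$ be the set of symmetric matrices with unit diagonal and $|S|_0\le k$; the value $k=p(p-1)$ imposes no sparsity. We denote by $J(S)$ the set of rows of $S$ that contain a non-zero off-diagonal entry, so that $|J(S)|\le|S|_0$. We write $\R^J$ for the space of vectors supported on $J$, $|v|$ for the Euclidean norm, and $\Pi_F$ for the orthogonal projector on a subspace $F$.

\medskip

{\bf Perturbations in a random direction.} Our lower bounds use perturbations of the identity that vanish on a small principal block and otherwise involve a random direction $w$. The next lemma says that a bounded estimator cannot align itself with such a perturbation.

Write $\R^p=\R^{d_0}\oplus(\R^{d_1}\otimes\R^m)$ with $m\ge3$. For a unit vector $w\in\R^m$, define the isometry $U_w:\R^{d_0}\oplus\R^{d_1}\to\R^p$ by $U_w(y_0,y_1)=(y_0,y_1\otimes w)$. Let $\pi$ be the uniform distribution on the unit sphere of $\R^m$.

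\begin{lem}\label{LEM:hide}
Let $H$ be a symmetric matrix of size $d_0+d_1$ whose upper left $d_0\times d_0$ block is zero, with $\|H\|_F\le1/2$. Denote by $Q_w$ and $Q_0$ the laws of $n$-samples from $\cN_p(0,I+U_wHU_w^\top)$ and $\cN_p(0,I)$. Let $T$ be a $p\times p$ matrix-valued statistic with $\|T\|\le1$, let $y,z$ be fixed unit vectors, and set $\Psi(w)=(U_wy)^\top T(U_wz)$. Then
$$
\Big|\int\E_{Q_w}\Psi(w)\,\pi(\ud w)-\int\E_{Q_0}\Psi(w)\,\pi(\ud w)\Big|\le\frac{4\sqrt n\,\|H\|_F}{m^{1/4}}.
$$
\end{lem}

\noindent{\sc Proof.} Put $\gamma=n\|H\|_F^2/\sqrt m$. We may assume $\gamma\le1$, since $|\Psi|\le1$. Let $\bar Q=\int Q_w\,\pi(\ud w)$ and $\bar\Psi=\int\Psi\,\ud\pi$.

We first compare $\bar Q$ with $Q_0$ by the usual second moment computation \citep[cf.][]{CZ}. For $\rho=w^\top w'$ we have $U_w^\top U_{w'}=R:=\diag(I_{d_0},\rho I_{d_1})$, and a Gaussian integral gives
$$
\int\frac{\ud Q_w\,\ud Q_{w'}}{\ud Q_0}=\det\big(I-U_wHU_w^\top U_{w'}HU_{w'}^\top\big)^{-n/2}=\det\big(I-(HR)^2\big)^{-n/2}.
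$$
Factor $R=R_1R_2$, where each $R_i$ has the form $\diag(I_{d_0},\pm|\rho|^{1/2}I_{d_1})$. The eigenvalues $\mu_j$ of $HR$ are those of $R_2HR_1$. Because the upper left block of $H$ vanishes, Schur's inequality gives
$$
\sum_j|\mu_j|^2\le\|R_2HR_1\|_F^2\le|\rho|\,\|H\|_F^2\le1/4.
$$
The determinant is therefore at least $\prod_j(1-|\mu_j|^2)\ge\exp(-2|\rho|\|H\|_F^2)$. For independent $w,w'\sim\pi$, the even moments of $\sqrt m\rho$ are at most those of a standard normal variable, so $\E e^{\sqrt m|\rho|}\le2\sqrt e$. By convexity,
$$
\chi^2(\bar Q,Q_0)\le\E e^{\gamma\sqrt m|\rho|}-1\le\gamma(2\sqrt e-1)\le4\gamma.
$$
Since $\bar\Psi$ is a statistic bounded by one, $|\E_{\bar Q}\bar\Psi-\E_{Q_0}\bar\Psi|\le2\sqrt\gamma$.

It remains to replace $\Psi(w)$ by $\bar\Psi$, although $T$ and $w$ are dependent. We use a change of measure, as in \citet{RZ}. For fixed $T$, the function $\Psi$ is $2$-Lipschitz. Concentration on the sphere \citep[Section~5.1]{Led} gives $\int e^{t(\Psi-\bar\Psi)}\ud\pi\le e^{2t^2/(m-1)}$ for all real $t$. If $h_j$ are the eigenvalues of $H$, the Kullback--Leibler divergence of the joint law $\pi(\ud w)Q_w$ from $\pi\otimes Q_0$ equals
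$$
\frac n2\sum_j\big[h_j-\log(1+h_j)\big]\le\frac n2\|H\|_F^2.
$$
The Donsker--Varadhan inequality now yields
$$
\Big|\int\E_{Q_w}[\Psi(w)-\bar\Psi]\,\pi(\ud w)\Big|\le\inf_{t>0}\Big\{\frac{n\|H\|_F^2}{2t}+\frac{2t}{m-1}\Big\}=\frac{2\sqrt n\|H\|_F}{\sqrt{m-1}}\le2\sqrt\gamma.
$$
Adding the two bounds proves the lemma.\epr

{\bf Lower bounds on the leading constant.} In the construction below, the variables are matched in pairs that all have the same correlation. A random perturbation singles out one pair. The oracle spends its only entry on that pair, whereas the estimator cannot tell which pair it is.

\begin{thm}\label{TH:low}
Let $n\ge1$, $p\ge8$, $0<\eta<1/2$, and set
$$
\eps=\min\Big\{\frac18,\ \frac{\eta\,p^{1/4}}{400\sqrt n}\Big\}.
$$
For every estimator $\hat\Sigma$ there exist $\Sigma\in\cC(2)$ and $S\in\cS_2$ such that $\|S-\Sigma\|=\eps$ and
\begin{equation}\label{EQ:low}
P_\Sigma\Big(\|\hat\Sigma-\Sigma\|\ge(\varphi-\eta)\,\eps\Big)\ge\frac{\eta}{12}.
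\end{equation}
If $|\hat\Sigma|_0\le\eta p/16$ for all samples, the same holds with $5/3$ in place of $\varphi$.
\end{thm}

\noindent{\sc Proof.} Let $r=\lfloor p/2\rfloor$ and $m=r-1$, so that $m\ge\max(3,p/3)$. For an $r\times r$ matrix $G$, put
$$
D(G)=\begin{pmatrix}0&G\\G^\top&0\end{pmatrix},
$$
with an additional zero row and column if $p$ is odd. Then $D(G)$ has zero diagonal and $\|D(G)\|=\|G\|$. Fix an angle $\theta$. For $1\le i\le r$ and a unit vector $w\in\R^r$ orthogonal to the basis vector $e_i$, define
$$
G_{i,w}=I_r+\sin\theta\,(e_iw^\top-we_i^\top)-(1-\cos\theta)\,ww^\top
$$
and
$$
\Sigma_{i,w}=I+\eps D(G_{i,w}),\qquad S^{(i)}=I+\eps(1-\cos\theta)D(e_ie_i^\top),\qquad\Sigma_0=I+\eps D(I_r).
$$
The matrices $G_{i,w}$ and $G_{i,w}-(1-\cos\theta)e_ie_i^\top$ act as the identity on $\{e_i,w\}^\perp$. On the plane with basis $(e_i,w)$ they are, respectively,
$$
\begin{pmatrix}1&\sin\theta\\-\sin\theta&\cos\theta\end{pmatrix}
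\qquad\text{and}\qquad
\begin{pmatrix}\cos\theta&\sin\theta\\-\sin\theta&\cos\theta\end{pmatrix}.
$$
The first has norm at most $\sqrt3$, so $\|G_{i,w}\|\le2$ and $\Sigma_{i,w}\in\cC(2)$. The second is a rotation, so $\|S^{(i)}-\Sigma_{i,w}\|=\eps$. Clearly $S^{(i)}\in\cS_2$.

Let $\hat G$ be the block of $\hat\Sigma/\eps$ in the position of $G$, replaced by zero if its norm exceeds $4$. This replacement does not increase its distance to $G_{i,w}$. Hence
$$
Z:=\|\hat G-G_{i,w}\|\le\min\big(6,\ \|\hat\Sigma-\Sigma_{i,w}\|/\eps\big).
$$
For $\alpha,\beta\ge0$ with $\alpha^2+\beta^2=1$, testing against the unit vectors $\alpha e_i\mp\beta w$ gives
\begin{equation}\label{EQ:cert}
Z\ge\Lambda-(\alpha e_i-\beta w)^\top\hat G\,(\alpha e_i+\beta w),\qquad
\Lambda:=\alpha^2+2\alpha\beta\sin\theta-\beta^2\cos\theta.
\end{equation}
Draw $i$ uniformly, and then $w$ uniformly on the unit sphere of $e_i^\perp$. For a fixed matrix $G$, both $e_i^\top Ge_i$ and $w^\top Gw$ have mean $\tr(G)/r$, and the cross terms have mean zero. So if the data were drawn from $P_{\Sigma_0}$, the bilinear form in \eqref{EQ:cert} would have mean $(\alpha^2-\beta^2)\E_{\Sigma_0}\tr(\hat G)/r$.

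To pass to $P_{\Sigma_{i,w}}$, fix $i$ and multiply the observations by $\Sigma_0^{-1/2}$. Decompose $\R^p$ into $\R^2\otimes e_i$ (together with the spare coordinate if $p$ is odd) and $\R^2\otimes e_i^\perp$. The matrix $\Sigma_0$ acts on $\R^2\otimes e_i$ and on $\R^2\otimes w$ by the same $2\times2$ matrix, and $e_i^\top(G_{i,w}-I_r)e_i=0$. Therefore
$$
\Sigma_0^{-1/2}\Sigma_{i,w}\Sigma_0^{-1/2}=I+U_wHU_w^\top,
$$
where $H$ does not depend on $w$ and has zero upper left block. As $\|G_{i,w}-I_r\|_F^2=4-(1+\cos\theta)^2$, we have $\|H\|_F\le2\sqrt2\,\eps/(1-\eps)\le4\eps\le1/2$. Lemma~\ref{LEM:hide} with $T=D(\hat G)/4$ shows that the mean of the bilinear form changes by at most $64\eps\sqrt n\,m^{-1/4}\le\eta/4$. Averaging over $i$, $w$ and data from $P_{\Sigma_{i,w}}$, we obtain
\begin{equation}\label{EQ:mean}
\E Z\ge\Lambda-(\alpha^2-\beta^2)\frac{\E_{\Sigma_0}\tr(\hat G)}{r}-\frac\eta4.
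\end{equation}

For a general estimator, take $\alpha^2=\beta^2=1/2$ and $(\cos\theta,\sin\theta)=(-1,2)/\sqrt5$. The trace term disappears and $\Lambda=\varphi$.

For a sparse estimator, take $\alpha^2=2/3$, $\beta^2=1/3$ and $(\cos\theta,\sin\theta)=(-1,2\sqrt2)/3$, which gives $\Lambda=5/3$. The diagonal entries of $\hat G$ come from off-diagonal entries of $\hat\Sigma$. Thus $|\tr(\hat G)|\le4|\hat\Sigma|_0\le\eta p/4$, and the trace term in \eqref{EQ:mean} is at most $\eta/4$.

In both cases $\E Z\ge\Lambda-\eta/2$. Since $Z\le6$, the event $Z\ge\Lambda-\eta$ has probability at least $\eta/12$ on average over $(i,w)$, and hence for some $(i,w)$.\epr

Consequently, let $L\le\varphi-2\eta$ and suppose that $\|\hat\Sigma-\Sigma\|\le L\min_{S\in\cS_2}\|S-\Sigma\|+\psi$ with probability greater than $1-\eta/12$ for all $\Sigma\in\cC(2)$. Then $\psi\ge\eta\eps$, which is of order $\min(1,p^{1/4}/\sqrt n)$. As in [RT], we do not need $p$ to be large compared with $n$.

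\medskip

{\bf Estimators with optimal leading constants.} We first explain why thresholding cannot be used. Fix an even $d\ge4$. For large $p$ there is a $d$-regular graph whose adjacency matrix $G$ satisfies $\|G-(d/p){\bf 1}{\bf 1}^\top\|\le2\sqrt d$ \citep{Fri}. Put
$$
\Sigma=I+\frac1{4\sqrt d}\Big(G-\frac dp({\bf 1}{\bf 1}^\top-I)\Big),
$$
so that $\|\Sigma-I\|\le1/2+o(1)$. As $p=n\to\infty$, thresholding at a large multiple of $\sqrt{(\log p)/n}$ removes all off-diagonal entries outside the graph with high probability. It returns $I+G/(4\sqrt d)+o(1)$ in spectral norm, so its error tends to $\sqrt d/4$. Since $d$ is arbitrary, \eqref{EQ:goal} fails at $S=I$ for every $L$.

We fit instead a sum $S+B$, with $S$ sparse and $\|B\|$ small, to the data on low-dimensional test spaces. Keeping only $S$ gives the constant $5/3$. To reach $\varphi$, we keep the fraction
$$
a=\frac12\Big(1-\frac1{\sqrt5}\Big)
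$$
of $B$, and we average over several rounds in which the test spaces are updated.

Fix $A\ge1$ and integers $k\ge0$ and $1\le K\le n$. Split the sample into $K$ batches of size $\lfloor n/K\rfloor$, with uncentered sample covariance matrices $\Sigma_1^*,\dots,\Sigma_K^*$. Set
$$
\tau=36MK\sqrt{\frac{A\log p}{n}},\qquad q_j(f)=\min\big(f^\top\Sigma_j^*f,\ M|f|^2\big).
$$
For each $J\subset\{1,\dots,p\}$, start from the family of subspaces $\cF_1(J)=\{\R^J\}$. In round $j$, let $(S_j,B_j)$ minimize
$$
\|B\|+K\tau\sqrt{|S|_0}
$$
over all $S\in\cS_k$ and symmetric $B$ such that
\begin{equation}\label{EQ:con}
\big|q_j(f)-f^\top(S+B)f\big|\le\frac\tau2\sqrt{|J|}\,|f|^2\qquad\text{for all }J,\ F\in\cF_j(J),\ f\in F.
\end{equation}
The constraints are closed and keep $S+B$ bounded, and the criterion is lower semicontinuous. So the minimum is attained whenever \eqref{EQ:con} is feasible, and we take a measurable minimizer. Otherwise we set $(S_j,B_j)=(I,0)$. With $\bar B_j=B_j/\|B_j\|$ (zero if $B_j=0$), the next family is
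$$
\cF_{j+1}(J)=\Big\{\R^J+\big(I+\sigma K^{-1/2}\bar B_j\big)F\ :\ F\in\cF_j(J),\ \sigma=\pm1\Big\}.
$$
The final estimator is
$$
\hat\Sigma_K=\frac1K\sum_{j=1}^K(S_j+aB_j).
$$
We also denote by $\hat S\in\cS_k$ the matrix $S_1$ obtained when $K=1$.

\begin{thm}\label{TH:up}
For every $\Sigma\in\cC(M)$, each of the following holds with probability at least $1-2p^{-A}$:
\begin{align}
\|\hat S-\Sigma\|&\le\min_{S\in\cS_k}\Big\{\frac53\,\|S-\Sigma\|+72M\sqrt{\frac{A|S|_0\log p}{n}}\Big\},\label{EQ:up1}\\
\|\hat\Sigma_K-\Sigma\|&\le\Big(\varphi+\frac2{\sqrt K}\Big)\min_{S\in\cS_k}\Big\{\|S-\Sigma\|+36MK^2\sqrt{\frac{A|S|_0\log p}{n}}\Big\}.\label{EQ:up2}
\end{align}
\end{thm}

\noindent{\sc Proof.} We first show that the truth is feasible. With probability at least $1-2e^{-x}$, the singular values of an $n'\times d$ standard Gaussian matrix lie within $\sqrt d+\sqrt{2x}$ of $\sqrt{n'}$ \citep[Theorem~II.13]{DS}. Hence, for a batch of size $n'$ and a fixed subspace $F$ of dimension at most $d$, we have with that probability
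\begin{equation}\label{EQ:DS}
\|\Pi_F(\Sigma_j^*-\Sigma)\Pi_F\|\le M(2\delta+\delta^2),\qquad\delta=\frac{\sqrt d+\sqrt{2x}}{\sqrt{n'}}.
\end{equation}
By the truncation in $q_j$, this implies $|q_j(f)-f^\top\Sigma f|\le M\min(2\delta+\delta^2,1)|f|^2\le3M\delta|f|^2$ on $F$.

The family $\cF_j(J)$ depends only on the earlier batches. It has at most $2^{j-1}$ members, each of dimension at most $K|J|$. Apply \eqref{EQ:DS} conditionally, with $x=4AK|J|\log p$ and $n'\ge n/(2K)$. Then $3M\delta\le\tau\sqrt{|J|}/2$, and the total failure probability is at most
$$
\sum_{l\ge1}p^l\,2^{K+1}p^{-4AKl}\le\sum_{l\ge1}p^{-Al}\le2p^{-A}.
$$
Outside this event, \eqref{EQ:con} holds with $S+B=\Sigma$ in every round. The rest of the proof is deterministic.

Fix $S\in\cS_k$, and put $E=\Sigma-S$ and $\Delta=\|E\|+K\tau\sqrt{|S|_0}$. Since $(S,E)$ is feasible,
\begin{equation}\label{EQ:basic}
\|B_j\|+K\tau\sqrt{|S_j|_0}\le\Delta,\qquad j=1,\dots,K.
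\end{equation}
Let $J=J(S)\cup J(S_1)\cup\dots\cup J(S_K)$, and let $u$ be a unit vector. Given $F_j\in\cF_j(J)$, write
$$
f_j=\Pi_{F_j}u,\qquad g_j=u-f_j,\qquad t_j=|g_j|^2=1-|f_j|^2.
$$
As $F_j\supset\R^J$, the vector $g_j$ vanishes on $J$. The matrix $S-S_j$ is supported on $J\times J$, so $(\Sigma-S_j)g_j=Eg_j$. It follows that
\begin{equation}\label{EQ:split}
u^\top(\Sigma-S_j)u=f_j^\top B_jf_j+\xi_j+g_j^\top E(2f_j+g_j),
\end{equation}
where $\xi_j=f_j^\top(\Sigma-S_j-B_j)f_j$. By \eqref{EQ:con} and the orthogonality of $f_j$ and $g_j$,
\begin{equation}\label{EQ:terms}
|\xi_j|\le\tau\sqrt{|J|}\,(1-t_j),\qquad|g_j^\top E(2f_j+g_j)|\le\|E\|\sqrt{4t_j-3t_j^2}.
\end{equation}

When $K=1$, we have $\sqrt{|J|}\le\sqrt{|S|_0}+\sqrt{|S_1|_0}$, and \eqref{EQ:basic}--\eqref{EQ:terms} give
$$
|u^\top(\Sigma-S_1)u|\le\|E\|\Big(1-t_1+\sqrt{4t_1-3t_1^2}\Big)+2\tau\sqrt{|S|_0}.
$$
The bracket is concave in $t_1$ and has maximum $5/3$ at $t_1=1/3$. This proves \eqref{EQ:up1}.

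For \eqref{EQ:up2}, subtracting $aB_j$ creates the cross term $c_j=g_j^\top\bar B_jf_j$. We control it by an energy increment argument, of the kind used by \citet{FK}. Choose $F_1=\R^J$ and
$$
F_{j+1}=\R^J+(I+\sigma_jK^{-1/2}\bar B_j)F_j,
$$
where $\sigma_j=\pm1$ satisfies $\sigma_jc_j=|c_j|$. The space $F_{j+1}$ contains $f_j+\sigma_jK^{-1/2}\bar B_jf_j$, so
$$
t_{j+1}\le\big|g_j-\sigma_jK^{-1/2}\bar B_jf_j\big|^2\le t_j-\frac{2|c_j|}{\sqrt K}+\frac1K.
$$
Summing over $j=1,\dots,K$ gives $\sum_j|c_j|\le\sqrt K$.

Next, by \eqref{EQ:basic}, each of $S,S_1,\dots,S_K$ has at most $\Delta^2/(K\tau)^2$ non-zero off-diagonal entries. Thus $\tau\sqrt{|J|}\le\Delta\sqrt{2/K}$. Subtract
$$
a\,u^\top B_ju=a\big(f_j^\top B_jf_j+2\|B_j\|c_j+g_j^\top B_jg_j\big)
$$
from \eqref{EQ:split}, and use $\|B_j\|\le\Delta$ and $\|E\|\le\Delta$. We get
$$
|u^\top(\Sigma-S_j-aB_j)u|\le\Delta\Big(h(t_j)+2a|c_j|+\sqrt{2/K}\Big),
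$$
where
$$
h(t)=(1-a)(1-t)+at+\sqrt{4t-3t^2}.
$$
The function $h$ is concave and $h'(1/2)=2a-1+1/\sqrt5=0$. Its maximum is therefore $h(1/2)=\varphi$. Averaging over $j$ and using $2a+\sqrt2<2$, we conclude that $|u^\top(\Sigma-\hat\Sigma_K)u|\le(\varphi+2/\sqrt K)\Delta$ for every unit vector $u$.\epr

Fix $M\ge2$. Call $L$ {\it admissible} if there is a constant $C$ such that, for all $n\ge C$ and $p\ge2$, some estimator satisfies \eqref{EQ:goal} with probability at least $1-C/p$ for every $\Sigma\in\cC(M)$.

\begin{cor}\label{COR:main}
Every $L>\varphi$ is admissible, and no $L<\varphi$ is admissible. If both the estimator and the minimum in \eqref{EQ:goal} are restricted to $\cS_k$, for a fixed $k\ge2$, then $L$ is admissible if and only if $L\ge5/3$.
\end{cor}

\noindent{\sc Proof.} For the positive statements, use \eqref{EQ:up2} with $k=p(p-1)$ and $K=\lceil4/(L-\varphi)^2\rceil$, and \eqref{EQ:up1}. For the negative ones, apply Theorem~\ref{TH:low} with a small fixed $\eta$ and $p=n\to\infty$. Then $\eta\eps$ is of order $n^{-1/4}$, which dominates $\sqrt{(\log p)/n}$.\epr

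The estimators use the value of $M$, and we make no claim of computational efficiency. The matrix $\hat\Sigma_K$ need not be a correlation matrix. We do not know whether $\varphi$ itself is admissible.

\medskip

{\bf The remainder below the golden ratio.} The exponent $1/4$ in Theorem~\ref{TH:low} cannot be increased. Indeed, above that scale the Euclidean norms of the columns of $\Sigma-S$ become estimable, and this brings the leading constant down to $\sqrt2$.

\begin{thm}\label{TH:mid}
Let $n,k\ge2$ and $A\ge1$, and assume that $x:=Ak\log p\le n$. There is an estimator $\check S\in\cS_k$ such that, for every $\Sigma\in\cC(M)$, with probability at least $1-Cp^{-A}$,
$$
\|\check S-\Sigma\|\le\sqrt2\,\min_{S\in\cS_k}\|S-\Sigma\|+CM\,\frac{\big((p+x)x\big)^{1/4}}{\sqrt n},
$$
where $C$ is an absolute constant.
\end{thm}

\noindent{\sc Proof.} Use two batches of size $n'=\lfloor n/2\rfloor$ and put $W_j=\Sigma_j^*-\Sigma$. Let $\delta_1=M\sqrt{x/n}$ and $\delta_2=M((p+x)x)^{1/4}/\sqrt n$, so that $\delta_1\le\delta_2$. For $1\le|J|\le2k$, write $\Pi=\Pi_{\R^J}$ and $\Pi^\perp=I-\Pi$. We claim that, with probability at least $1-Cp^{-A}$, for all such $J$ and all unit vectors $f\in\R^J$,
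\begin{gather*}
|\Pi W_1f|\le C\delta_1,\qquad|f^\top W_1\Pi^\perp\Sigma_2^*f|\le C\delta_1|\Pi^\perp\Sigma_2^*f|,\\
|f^\top W_2\Pi^\perp\Sigma f|\le C\delta_1|\Pi^\perp\Sigma f|,\qquad|W_2f|\le CM\sqrt{(p+x)/n}.
\end{gather*}
There are at most $p^{2k}$ sets $J$, so a failure probability $Ce^{-3x}$ for each is enough. The first two bounds follow from \eqref{EQ:DS} with $F=\R^J+\Pi^\perp\Sigma_2^*\R^J$, conditionally on the second batch. The third follows with $F=\R^J+\Pi^\perp\Sigma\R^J$.

For the fourth, write $W_2=\Sigma^{1/2}(Y^\top Y/n'-I)\Sigma^{1/2}$ with $Y$ standard Gaussian, and let $V=\Sigma^{1/2}\R^J$. The compression of $Y^\top Y/n'-I$ to $V$ has norm at most $C\sqrt{x/n}$. Given $Y\Pi_V$, the norm of $\Pi_{V^\perp}Y^\top Y\Pi_V$ is at most $\|Y\Pi_V\|\le C\sqrt n$ times that of a standard Gaussian matrix of size at most $p\times2k$. The latter is at most $C\sqrt{p+x}$, and the claim follows.

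On this event,
$$
\Big|f^\top\Sigma_1^*\Pi^\perp\Sigma_2^*f-|\Pi^\perp\Sigma f|^2\Big|=\big|f^\top W_1\Pi^\perp\Sigma_2^*f+f^\top W_2\Pi^\perp\Sigma f\big|\le C\big(\delta_1|\Pi^\perp\Sigma f|+\delta_2^2\big).
$$
Hence $v_J(f)=(f^\top\Sigma_1^*\Pi^\perp\Sigma_2^*f)_+^{1/2}$ is within $C\delta_2$ of $|\Pi^\perp\Sigma f|$. If $J\supset J(S)$, then $\Pi^\perp Sf=0$. Therefore
$$
\hat d_J(S)=\max_{f\in\R^J,\,|f|=1}\Big(|\Pi(\Sigma_1^*-S)f|^2+v_J(f)^2\Big)^{1/2}
$$
is within $C\delta_2$ of $\|(\Sigma-S)\Pi\|$. Set $\hat d_\emptyset=0$, and let $\check S$ minimize $\max\{\hat d_J(S):J\supset J(S),\ |J|\le2k\}$ over $\cS_k$ up to an error $\delta_2$. For any $S\in\cS_k$, the choice $J=J(S)\cup J(\check S)$ gives
$$
\|(\Sigma-\check S)\Pi\|\le\|\Sigma-S\|+C\delta_2,\qquad(\Sigma-\check S)\Pi^\perp=(\Sigma-S)\Pi^\perp.
$$
We conclude with the inequality $\|B\|^2\le\|B\Pi\|^2+\|B\Pi^\perp\|^2$.\epr

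{\bf Sharp inequalities and the Frobenius norm.} Consider a norm on finitely supported real sequences that is invariant under permutations and sign changes. Applied to singular values, it defines a unitarily invariant norm $N$ on matrices of all sizes. The Schatten and Ky Fan norms are examples.

\begin{thm}\label{TH:frob}
Assume that $N$ is not a multiple of the Frobenius norm. Then there exist $L>1$, $c>0$ and integers $k,p_0$, depending only on $N$, with the following property. Let $n\ge1$, $p\ge p_0$ and $\eps=c\min(1,p^{1/4}/\sqrt n)$. For every estimator $\hat\Sigma$ there exist $\Sigma\in\cC(2)$ and $S\in\cS_k$ such that
$$
N(S-\Sigma)=\eps\qquad\text{and}\qquad P_\Sigma\big(N(\hat\Sigma-\Sigma)\ge L\eps\big)\ge c.
$$
\end{thm}

Taking $p=n\to\infty$ shows that no estimator satisfies the analogue of \eqref{EQ:RT} in the norm $N$. The proof rests on a geometric fact in the spirit of the characterization of Hilbert spaces by contractive projections \citep{Kak}.

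\begin{lem}\label{LEM:corner}
If $N$ is not a multiple of the Frobenius norm, there is a symmetric matrix $B$ with zero diagonal such that $N(B^\circ)>N(B)$, where $B^\circ$ is obtained from $B$ by setting some upper left square block to zero.
\end{lem}

\noindent{\sc Proof.} Suppose first that a norm $N'$ of the above type never increases when the $(1,1)$ entry of a symmetric matrix is set to zero. We show that $N'$ is a multiple of $\|\cdot\|_F$. View $N'$ as a function of the singular values, and let $s\in(0,\infty)^d$, $d\ge2$, be a point at which it is differentiable. Put
$$
Y=\diag(s_1,-s_2,s_3,\dots,s_d),\qquad v=\sqrt{s_2}\,e_1+\sqrt{s_1}\,e_2.
$$
Then $v^\top Yv=0$. Working in an orthonormal basis that starts with $v/|v|$, we see that $N'(Y+tvv^\top)\ge N'(Y)$ for all real $t$. Up to $O(t^2)$, the singular values of $Y+tvv^\top$ are $s_1+ts_2,\ s_2-ts_1,\ s_3,\dots,s_d$. Hence $s_2\,\partial_1N'(s)=s_1\,\partial_2N'(s)$. The same holds for every pair of coordinates, so $\nabla N'(s)$ is parallel to $s$. The function $N'(s)/|s|$ is locally Lipschitz and homogeneous of degree zero, and thus has zero gradient almost everywhere on $(0,\infty)^d$. It is therefore constant, and by continuity the constant is $N'(e_1)$.

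Now suppose that the lemma fails for $N$. For $l\ge2$, let $D_l=({\bf 1}{\bf 1}^\top-I_l)/(l-1)$ and $N_l(Y)=N(Y\otimes D_l)$. The matrix $Y\otimes D_l$ has zero diagonal, and its upper left $l\times l$ block is $y_{11}D_l$. By the previous paragraph, $N_l=c_l\|\cdot\|_F$ for some $c_l$. Since $D_2$ has eigenvalues $\pm1$, we get $N\le N_2=c_2\|\cdot\|_F$. Moreover, $Y\otimes D_l$ is orthogonally similar to the direct sum of $Y$ and $l-1$ copies of $-Y/(l-1)$. Hence
$$
|N_l(Y)-N(Y)|\le\frac{c_2\|Y\|_F}{\sqrt{l-1}}.
$$
Letting $l\to\infty$ shows that $N$ is a multiple of $\|\cdot\|_F$, a contradiction.\epr

\noindent{\sc Proof of Theorem~\ref{TH:frob}.} Take $B$ from Lemma~\ref{LEM:corner}, of size $d_0+d_1$, where $d_0$ is the size of the deleted block. Normalize it so that $N(B)=1$, and put $\kappa=N(B^\circ)>1$ and $k=d_0^2$. Let $m=\lfloor(p-d_0)/d_1\rfloor$, which is of order $p$ and at least $3$ if $p_0$ is large. Enlarging the upper left block by fewer than $d_1$ zero rows and columns, we may assume that $p=d_0+d_1m$. For a uniform sign $\sigma$ and an independent $w\sim\pi$, set
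$$
\Sigma=I+\sigma\eps\,U_wB^\circ U_w^\top,\qquad S=I+\sigma\eps\,U_w(B^\circ-B)U_w^\top.
$$
For small $c$ we have $\eps\|B^\circ\|_F\le1/2$. Then $\Sigma\in\cC(2)$, $S\in\cS_k$ and $N(S-\Sigma)=\eps$.

Let $T=(\hat\Sigma-I)/\eps$, replaced by zero if $N(T)>2\kappa$. Then $\|T\|\le2\kappa/N(e_1)$ and
$$
Z:=N(T-\sigma U_wB^\circ U_w^\top)\le\min\big(3\kappa,\ N(\hat\Sigma-\Sigma)/\eps\big).
$$
By duality, there is a matrix $W$ such that $\tr(W^\top B^\circ)=\kappa$ and $\tr(W^\top Y)\le N(Y)$ for all $Y$. Compressions do not increase $N$, so
$$
Z\ge N(B^\circ-\sigma U_w^\top TU_w)\ge\kappa-\sigma\,\tr(W^\top U_w^\top TU_w).
$$
Apply Lemma~\ref{LEM:hide} with $H=\sigma\eps B^\circ$ to each term of the singular value decomposition of $W$. The mean of the trace under $Q_0$ does not depend on $\sigma$, so it cancels when we average over the sign. We obtain
$$
\E Z\ge\kappa-C\eps\sqrt n\,p^{-1/4}\ge\kappa-Cc,
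$$
where $C$ depends only on $N$. Take $L=(1+\kappa)/2$ and $Cc\le(\kappa-1)/4$. Since $Z\le3\kappa$, the event $Z\ge L$ has probability at least $(\kappa-1)/(12\kappa)$ for some $(\sigma,w)$. This is at least $c$ when $c$ is small.\epr

\end{document}
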